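# The Price of Noise in Multi-task Causal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many experiments are needed to learn all intervention functions of a causal graph when each experiment reports only the outcome. If the reports are exact and the variables have $k$ levels, the answer is of order $k^w$ for a graph parameter $w$, which we call the transfer width. We show that hidden confounders can make this transfer extremely unstable, and we determine by how much. On $n$ variables with bounded width and a fixed number of levels, polynomially many exact experiments always suffice, but the worst-case number of noisy experiments is $2^{\Theta(\sqrt n)}$. A polynomial budget tolerates only noise of size $2^{-\Theta(n/\log n)}$. As $k$ grows, noise raises the worst-case exponent from $w$ to $\Theta(\sqrt{nw})$, or to $\Theta((c+1)w)$ on graphs with $c$ confounders. The lower bounds hold for every adaptive design and every estimator, on graphs where the outcome is unconfounded and has a single parent.

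## 1 Introduction

In many experiments it is easier to act on a system than to look inside it. An engineer can override any stage of a production line but may measure only the final yield. A biologist can perturb many genes and record a single growth rate. The number of possible interventions grows exponentially with the number of variables, so most of their effects must be inferred from the few that are tried.

Consider a process whose stages feed one another. The effect of intervening early is an average of the effects of intervening later, with weights given by the mechanisms in between. This suggests learning the last stage first and working backwards, using each set of results to plan the next. With exact measurements the plan can be very efficient. With noisy measurements each step may magnify the errors of the step before. This paper determines whether that magnification is a flaw of the plan or a property of the problem.

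### 1.1 Motivation and Contributions

Aglietti et al. (2020a) proposed learning the intervention functions of a graph jointly. They express each one as an integral of a shared base function and place a Gaussian process prior on that function. Their experiments record only the outcome, and their integrating measures are estimated from observational data. They report that transfer weakens when those data cover the interventional domains poorly. In that regime the experiments themselves must supply what is missing, and the existence of a linear representation does not say at what cost. Our contributions are the following.

- We prove that transfer can be efficient with exact experiments and infeasible with noisy ones. There are graphs of bounded degree on which polynomially many exact experiments determine every intervention function, while $2^{\Omega(\sqrt n)}$ noisy ones are necessary (Theorem 3.3).
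- We give a learner for every graph, with arbitrary hidden confounding, that loses precision only at large confounded groups of variables (Theorem 3.2).
- We show that these bounds match, up to constants in the exponent, in the number of variables, the number of confounders, the width and the noise level (Corollaries 3.1–3.3).

### 1.2 Related work

Javidian (2026) couples intervention functions through shared parameters and proves rank and regret bounds for identifiable linear Gaussian models. Huang et al. (2026) survey related developments in causal Bayesian optimization (Aglietti et al., 2020b). When all variables are recorded, Acharya et al. (2018) learn every interventional distribution from polynomially many samples if in-degrees and confounded components are bounded. Our first family of hard graphs satisfies both conditions.

Experiments that reveal only an output are called value injection queries in learning theory (Angluin et al., 2009a). Angluin et al. (2009b) use them to learn Boolean probabilistic circuits of bounded fan-in and logarithmic depth. Their gates have independent randomness, so there is no hidden confounding.

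The closest result in spirit is due to Schulman and Srivastava (2016), who show that identification from observational data can have condition number $\exp(\Omega(n^{0.49}))$. There the data are fixed in advance. Here the learner may intervene adaptively on any variables, and the instability survives.

Several of our tools come from elsewhere. We use the factorization of Tian and Pearl (2002), and parity constructions in the tradition of Shpitser and Pearl (2006) and Lee and Bareinboim (2018). Our learner adapts the volumetric elimination argument of Jiang et al. (2017). Nearly orthogonal features are known to magnify approximation errors (Du et al., 2020; Lattimore et al., 2020), and Weisz et al. (2021) use geometrically fading signals in a lower bound for planning. The new difficulty is that our experimenter can override any part of the mechanism that makes the signal fade.

## 2 Background and Problem setup

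Let $\mathcal G$ be an acyclic graph with directed and bidirected edges on a set $\mathbf V$ of $n\ge2$ variables. One variable is the outcome $Y\in[-1,1]$. All others are ancestors of $Y$, take values in $[k]=\{1,\dots,k\}$ with $k\geq 2$, and can be manipulated.

A structural causal model on $\mathcal G$ (Pearl, 2000) sets $v=f_v(\mathrm{Pa}(v),\mathbf U_v)$. Each $\mathbf U_v$ is a subset of a family of independent exogenous variables, and $\mathbf U_u\cap\mathbf U_v=\varnothing$ unless $u\leftrightarrow v$. The mechanisms are otherwise arbitrary and may ignore some of their arguments. For $D\subseteq\mathbf V$ we write $\mathrm{in}(D)=\mathrm{Pa}(D)\setminus D$.

### 2.1 Problem setup

An *experiment* $e=\mathrm{do}(\mathbf X_s=\mathbf x)$ fixes a set $\mathbf X_s\subseteq\mathbf V\setminus\{Y\}$. We collect all intervention functions in the map $t(e)=\mathbb E[Y\mid e]$. Running $e$ returns
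$$y=t(e)+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2),$$
with fresh noise each time. The learner knows $\mathcal G$ and $k$ but not the mechanisms. It may randomize and adapt, and its computation is unrestricted.

Let $N(\mathcal G,k,\varepsilon,\sigma)$ be the smallest budget of experiments with which some learner, in every model on $\mathcal G$, returns with probability at least $2/3$ a map $\hat t$ satisfying
$$\max_e|\hat t(e)-t(e)|\le\varepsilon .$$

## 3 Learning intervention functions from outcomes

We first identify the structure that exact experiments can exploit (§3.1). We then bound the cost of noise from above (§3.2) and from below (§3.3), and compare the bounds (§3.4). Proofs are collected in the appendix.

### 3.1 The transfer width of a graph

The *active set* $A$ of an experiment consists of $Y$ and all variables that reach $Y$ along a directed path with no fixed vertex. The value $t(e)$ depends only on $A$ and on the values given to $\mathrm{in}(A)$. In the upper bounds we identify experiments that agree in these respects.

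**Definition 3.1.** Let $A$ be an active set.

- The *blocks* of $A$ are the strongly connected components of $\mathcal G[A]$, with bidirected edges traversable both ways. A block $B$ is a *source* if $\mathrm{in}(B)\cap A=\varnothing$.
- A set $D\subseteq A$ is *closed* if no bidirected edge joins it to $A\setminus D$. Its *interface* is
$$I(A,D)=\mathrm{in}(D)\cup\big(D\cap\mathrm{Pa}(A\setminus D)\big).$$
- The *transfer width* of $\mathcal G$ is
$$w=\max_A\ \max_{B\text{ a source block of }A}\ \min_{D\supseteq B\text{ closed}}|I(A,D)|.$$

Without confounders, blocks are single variables and $w$ is within one of the largest in-degree. We abbreviate $S=2n(6n/w)^w$.

Call an experiment *terminal* if its active set is a single block. For every other active set, fix one source block $B$. It does not contain $Y$. Given an experiment $e$ with that active set, let $\mathbf z$ be the values it assigns to $\mathrm{in}(B)$, and let $(e,\mathbf a)$ be the experiment that also fixes $B=\mathbf a$. Write $\phi_e(\mathbf a)=t(e,\mathbf a)$, and let $p_{B,\mathbf z}$ be the law of $B$ under $\mathrm{do}(\mathrm{in}(B)=\mathbf z)$.

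**Lemma 3.1. Backward operator.** *Every non-terminal experiment satisfies*
$$t(e)=\langle p_{B,\mathbf z},\phi_e\rangle. \tag{1}$$
*These experiments can be divided into classes $\mathcal C$, independently of the model, with $(B,\mathbf z)$ constant on each class. There are numbers $d_{\mathcal C}\le k^w$ such that, in every model, the functions $\{\phi_e:e\in\mathcal C\}$ span a space of dimension at most $d_{\mathcal C}$. Moreover*
$$\sum_{\mathcal C}d_{\mathcal C}+\#\{\text{terminal experiments}\}\le Sk^w.$$

The next result gives the benchmark against which we measure the effect of noise.

**Theorem 3.1. Exact experiments.** *For every graph,*
$$\tfrac13\lfloor k/2^n\rfloor^w\le N(\mathcal G,k,0,0)\le Sk^w.$$

Thus $w$ is exactly the exponent of $k$ in the cost of exact recovery. When $w$ is bounded, that cost is polynomial in $n$ and $k$.

### 3.2 Transfer under noise

If $B$ is small, the function $\phi_e$ in Eq. (1) can be measured entry by entry. If $B$ is large, it must itself be inferred, and its error is passed on. Let $h_m$ be the largest number of blocks in one active set that omit $Y$ and have more than $m$ variables. Then $h_m\le n/m$, and $h_1$ is at most the number of bidirected edges.

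**Theorem 3.2. Stable transfer.** *Let $m\ge1$ be an integer and $0<\varepsilon\le1/2$. Put*
$$\eta=\frac{\varepsilon}{20\,n\,k^w(12k^w)^{h_m}},\qquad Q=3n^2Sk^{m+w}\log_2\frac1\eta .$$
*A deterministic learner recovers $t$ to accuracy $\varepsilon$ from at most $Q$ adaptively chosen values of $t$, each reported with an arbitrary error of at most $\eta$. Consequently*
$$N(\mathcal G,k,\varepsilon,\sigma)\le Q\big(1+2\sigma^2\eta^{-2}\ln(6Q)\big).$$

The parameter $m$ trades the number of experiments against their precision. We show next that this trade cannot be avoided.

### 3.3 The ladder model

**Definition 3.2.** Let $m\ge3$, $h\ge2$ and $0\le s\le m$. The *ladder* $\mathcal L(m,h,s)$ contains a directed path, its *spine*,
$$Z\to B_1\to R_1\to B_2\to R_2\to\cdots\to B_h\to R_h\to Y,$$
where $B_\ell=(b_{\ell,1},\dots,b_{\ell,m})$ and $R_\ell=(r_{\ell,1},\dots,r_{\ell,m})$ are consecutive segments. It also contains treatments $B_0=(b_{0,1},\dots,b_{0,m})$. For $1\le\ell\le h$ it has the further edges

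- $b_{\ell,1}\leftrightarrow b_{\ell,m}$;
- $b_{\ell-1,i}\to r_{\ell,i}$ for all $i$;
- $b_{\ell,j}\to r_{\ell,i}$ for all $i$ and all $j\le s$.

**Lemma 3.2. Width of the ladder.** *The ladder has $m(2h+1)+2$ variables, $h$ bidirected edges and transfer width at most $2s+4$.*

**Theorem 3.3. Instability of transfer.**

*(a) For every $k\ge28$ and $\sigma>0$,*
$$N\big(\mathcal L(m,h,0),k,\tfrac1{10},\sigma\big)\ge\min\{2^m/3-1,\ \sigma^22^h\}.$$

*(b) For $s\ge1$ and even $m$, with the graph fixed and $k\to\infty$,*
$$N\big(\mathcal L(m,h,s),k,\tfrac1{10},1\big)=\Omega\big(k^{\min\{m/6,\ s(h-1)/3\}}\big).$$

*Both bounds remain true if the learner is given the joint observational distribution of all variables. They also hold for the easier task of finding values of $(Z,B_0)$ whose effect is within $1/5$ of the best such values.*

The idea behind part (a) is as follows. Level $\ell$ has a secret key, which $B_{\ell-1}$ supplies and $R_\ell$ checks. A signal entering $B_\ell$ has two ways of affecting $Y$. One is direct. The other passes through all later levels and changes sign if the key is wrong. The two contributions add for the right key and cancel exactly for every wrong key.

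To learn the key piece by piece, the experimenter must intervene inside $R_\ell$. Random signs then destroy the signal unless all of $B_\ell$ is also fixed, which means guessing the next key. Only the last key is exposed. Because two contributions add at each level, the signal there can be exponentially weaker than at the first.

In the ladder, $Y$ is unconfounded and has one parent, so the base function of Aglietti et al. (2020a) exists and has one argument. Each confounded pair has no directed edge inside it, so all effects are graphically identifiable (Tian and Pearl, 2002). Observational data do not help in the hard models because they never reach the relevant part of the domain.

### 3.4 The price of noise

Let $\mathfrak G(n,w)$ be the set of graphs with at most $n$ variables and transfer width at most $w$.

**Corollary 3.1. Number of experiments.** *Fix $w\ge4$ and $k\ge28$. Every graph in $\mathfrak G(n,w)$ can be learned from $O(n^{w+1})$ exact experiments, whereas*
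$$\max_{\mathcal G\in\mathfrak G(n,w)}N\big(\mathcal G,k,\tfrac1{10},1\big)=2^{\Theta(\sqrt n)}.$$

**Corollary 3.2. Tolerable noise.** *Fix $w\ge4$ and $k\ge28$. There is a constant $C$ such that the following holds for $n^C\le N\le2^{\sqrt n/C}$. The supremum of the noise levels at which $N$ experiments give accuracy $1/10$ on all of $\mathfrak G(n,w)$ is*
$$\sigma^\star=2^{-\Theta(n/\log N)}.$$

For finely divided domains, define the *noisy exponent*
$$\alpha(\mathcal G)=\limsup_{k\to\infty}\log_kN\big(\mathcal G,k,\tfrac1{10},1\big).$$

**Corollary 3.3. Many levels.** *With absolute constants,*
$$\max_{\mathcal G\in\mathfrak G(n,w)}\alpha(\mathcal G)=\Theta(\sqrt{nw})\qquad\text{for }6\le w<n.$$
*Among graphs of width at most $w$, where $w\ge6$, with at most $c$ bidirected edges, the supremum of $\alpha$ is $\Theta((c+1)w)$.*

Exact transfer has exponent $w$, and estimating each intervention function separately has exponent up to $n-1$. Up to a constant, the worst-case noisy exponent is their geometric mean.

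## 4 A helicopter view

The table gives the worst-case number of experiments for fixed $w\ge4$, fixed $k\ge28$ and accuracy $1/10$.

| Recorded | Noise | Confounders | Experiments | Result |
|---|---|---|---|---|
| outcome | none | any number | polynomial in $n$ | Theorem 3.1 |
| all variables | constant | any number | polynomial in $n$ | §A.7 |
| outcome | constant | $O(\log n)$ | polynomial in $n$ | Theorem 3.2, $m=1$ |
| outcome | constant | any number | $2^{\Theta(\sqrt n)}$ | Corollary 3.1 |

The instability therefore needs noise, unrecorded intermediate variables and many confounders together. When all three are present, no choice of kernel, prior or acquisition function removes it in the worst case, since Theorem 3.3 covers every learner.

## 5 Conclusions

We have determined the worst-case cost of transferring information across noisy experiments, up to constants in the exponent. Low-dimensional linear structure guarantees efficient transfer when measurements are exact. Under noise it guarantees only a subexponential bound, and that bound is attained.

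Three limitations remain. Our bounds match on ladders and over the classes in §3.4, but they do not give a formula for $\alpha(\mathcal G)$ on every individual graph. The upper bounds concern finite domains. Finally, the learner of Theorem 3.2 economizes on experiments and not on computation.

## 6 Broader Impact

These results bear on the choice of what to measure. In a system with many confounded stages, recording intermediate variables can save far more experiments than improving the outcome model. The hard models are deliberately constructed, so they limit general guarantees and do not predict failure in a particular application. All our guarantees assume that the graph is correct.

## A Proofs of theorems and additional results

### A.1 Proof of Lemma 3.1

Under $e$, the value of $B$ is a function of $\mathbf z$ and the exogenous variables of $B$. The outcome is a function of that value, the fixed values, and the exogenous variables of $A\setminus B$. These two groups of exogenous variables are disjoint, which gives Eq. (1). No edge leads from $A\setminus B$ into $B$. Hence $(e,\mathbf a)$ has active set $A\setminus B$, whose blocks are the remaining blocks of $A$.

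For each active set choose a closed $D\supseteq B$ whose interface $I$ has size at most $w$. Define the class of $e$ by the tuple $(B,D,I,\mathbf z)$. Since $B$ is a source, $\mathrm{in}(B)\subseteq I$.

*Dimension.* For $C\subseteq\mathbf V$ and an assignment $\mathbf v$, put
$$q[C](\mathbf v)=\mathbb E\prod_{u\in C}\chi_u,\qquad \chi_u=\mathbf 1\{f_u(\mathbf v_{\mathrm{Pa}(u)},\mathbf U_u)=\mathbf v_u\}\ \ (u\ne Y),\qquad \chi_Y=f_Y(\mathbf v_{\mathrm{Pa}(Y)},\mathbf U_Y).$$
Then $\phi_e(\mathbf a)$ is the sum of $q[A\setminus B]$ over the values of $A\setminus(B\cup\{Y\})$. As $D$ is closed,
$$q[A\setminus B]=q[D\setminus B]\;q[A\setminus D].$$
The first factor involves only variables in $D\cup I$. The second involves no variable of $D\setminus I$, and $e$ fixes none of those variables. Summing first with the interface held at $\mathbf y$ gives
$$\phi_e(\mathbf a)=\sum_{\mathbf y\in[k]^I:\ \mathbf y_{\mathrm{in}(B)}=\mathbf z}c_e(\mathbf y)F_{\mathbf y}(\mathbf a).$$
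Here $F_{\mathbf y}(\mathbf a)$ is the sum of $q[D\setminus B]$ over assignments to $(D\cup I)\setminus\{Y\}$ that agree with $\mathbf y$ and $\mathbf a$. The coefficient $c_e(\mathbf y)$ is the sum of $q[A\setminus D]$ over the remaining free variables, and is zero if $\mathbf y$ conflicts with $e$. The functions $F_{\mathbf y}$ depend only on the class and the model, so we may take $d_{\mathcal C}=k^{|I|-|\mathrm{in}(B)|}$.

*Counting.* Each triple $(B,D,I)$ contributes at most $k^w$ to $\sum d_{\mathcal C}$. A terminal active set $A$ corresponds to the triple $(A,A,\mathrm{in}(A))$ and contributes at most $k^w$ experiments.

Every vertex of $D$ has a directed path within $D$ to $D\cap(I\cup\{Y\})$. Hence $D$ is exactly the set of vertices that reach this set while avoiding $\mathrm{in}(D)$. So $D$ is determined by $I$, by which members of $I$ lie in $D$, and by whether $Y\in D$. Finally, $B$ is one of at most $n$ strongly connected components of $\mathcal G[D]$. The number of triples is at most $2n\sum_{j\le w}\binom nj2^j\le S$. ∎

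### A.2 Proof of Theorem 3.1

For the upper bound, run all terminal experiments and process the others in order of increasing $|A|$. When $e$ is reached, $\phi_e$ is known. If it is a linear combination of the $\phi_{e'}$ for experiments $e'$ already run in its class, Eq. (1) gives $t(e)$. Otherwise run $e$. At most $d_{\mathcal C}$ experiments are run in class $\mathcal C$.

For the lower bound, take $A$ and $B$ attaining $w$, and assume $q=\lfloor k/2^n\rfloor\ge1$.

*Step 1, disjoint paths.* Form an undirected graph with a variable node $v$ for each $v\in(A\cup\mathrm{in}(A))\setminus\{Y\}$ and a mechanism node $[v]$ for each $v\in A$. Join $[v]$ to $v$ (if $v\neq Y$), to the parents of $v$, and to $[u]$ whenever $u\leftrightarrow v$.

Suppose a set $K$ of variable nodes meets every path from $\mathrm{in}(A)$ to the mechanism nodes of $B$. Let $D$ consist of those $v$ for which $[v]$ can be reached from a mechanism node of $B$ without meeting $K$. Then $D$ is closed and contains $B$. Each member of $I(A,D)$ is adjacent to a mechanism node of $D$. It also lies in $\mathrm{in}(A)$ or is adjacent to a mechanism node of $A\setminus D$. Hence $I(A,D)\subseteq K$ and $|K|\ge w$.

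By Menger's theorem there are $w$ such paths with no variable node in common. We shorten them so that each meets $\mathrm{in}(A)$ only at its start.

*Step 2, the models.* Every variable other than $Y$ carries an independent uniform symbol in $\{\pm1,\dots,\pm q\}$. Whenever a path uses a bidirected edge, we place a fresh uniform symbol in the confounder of that edge. Each path now becomes a sequence of symbols, and no symbol is used twice.

Two consecutive symbols $\xi,\xi'$ are both visible to the mechanism between them. Give that mechanism the factor $\mathbf 1\{\xi=\xi'\}$. The last symbol $\xi$ of path $i$ is visible to a mechanism in $B$. For $\theta\in[q]^w$, give that mechanism the factor $\mathbf 1\{\xi=\theta_i\}-\mathbf 1\{\xi=-\theta_i\}$. Let $g_v$ be the product of the factors given to $v$.

Each bidirected edge within $A$ also carries a uniform sign, its *pad*. Each $v\in A$ independently draws a sign $\zeta_v$ with conditional mean $g_v$. It multiplies $\zeta_v$ by its pads and by the signs sent to it by its parents in $A$. If $v=Y$, the product is its value. Otherwise $v$ sends one sign to each child in $A$, uniformly at random subject to the signs having that product.

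Each variable needs at most $2^nq\le k$ values. Unused values are read as a fixed used one. Call this model $M_\theta$. In the model $M_0$, the last factor of every path is replaced by zero.

*Step 3, the effect of an experiment.* Let $A'$ be the set of vertices that reach $Y$ within $A$ along a directed path with no fixed vertex.

Suppose some $v\in A'$ has a child in $A\setminus A'$, and take the last such $v$ in a topological order. Multiply the defining equations of the later vertices of $A'$. Signs sent between them cancel. This writes $Y$ as the product of a nonempty proper subset of the signs sent by $v$ and of terms unaffected by how $v$ splits its product. The former product is conditionally uniform, so $t(e)=0$.

Otherwise multiply the equations over all of $A'$. If a bidirected edge joins $A'$ to $A\setminus A'$, its pad occurs once, and again $t(e)=0$. In the remaining case
$$t(e)=\pm\,\mathbb E\prod_{v\in A'}g_v,$$
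with a sign determined by $e$. Since no edge leaves $A'$ within $A$, the block $B$ is either disjoint from $A'$ or contained in it.

*Step 4, each experiment tests at most one $\theta$.* By Step 3, $t_\theta(e)\ne t_0(e)$ requires the remaining case with $B\subseteq A'$, and then $t_0(e)=0$. The expectation factorizes over the maximal runs of symbols linked by equality factors at vertices of $A'$.

Consider the last run of path $i$. If $e$ fixes none of its symbols, negating them all shows that its contribution is zero. If $e$ fixes one of them to $\xi$, the contribution is zero unless $\theta_i=|\xi|$. So $t_\theta(e)\ne t_0(e)$ for at most one $\theta$. On the other hand, fixing only $\mathrm{in}(A)$, with symbol $\theta_i$ at the start of path $i$, gives $t_\theta(e)\ne0=t_0(e)$.

Run a learner with budget $N$ on $M_0$. For some $\theta$, it performs an experiment separating $M_0$ from $M_\theta$ with probability at most $N/q^w$. Success on both models forces $N/q^w\ge1/3$. ∎

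### A.3 Proof of Theorem 3.2

Write $\kappa=k^w$ and $h=h_m$. We need one geometric fact.

**Lemma A.1.** *Let $\phi_1,\dots,\phi_T$ lie in the unit ball of a normed space of dimension $d\le\kappa$. Let $u_1,\dots,u_T$ be linear functionals of norm at most $2$, and let $0<\beta\le1$. If $|u_i(\phi_j)|\le\beta$ for $j<i$ and $|u_i(\phi_i)|\ge2\kappa\beta$, then $T\le d\log_2(2/\beta)$.*

*Proof.* Let $K_i$ be the convex hull of $\pm\phi_1,\dots,\pm\phi_i$ and the ball of radius $\beta/2$. Then $|u_i|\le\beta$ on $K_{i-1}$. Use $u_i$ as a coordinate, and let $V$ be the volume of the section $K_{i-1}\cap\ker u_i$.

By Brunn's theorem, the central section of a symmetric convex body is the largest among parallel sections. Thus $\mathrm{vol}(K_{i-1})\le2\beta V$. The body $K_i$ contains the double cone over that section with apexes $\pm\phi_i$, which has volume at least $4\kappa\beta V/d\ge4\beta V$. So the volume at least doubles at each step, while $K_T$ stays inside the unit ball. ∎

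*The learner.* Call a block *large* if it omits $Y$ and has more than $m$ variables. The *level* of an experiment is the number of large blocks in its active set. Put
$$E_j=20n\kappa\eta\,(12\kappa)^j,$$
so that $E_h=\varepsilon$. A model *survives* if its values are within $\eta$ of all reports so far. The true model always survives.

The learner first queries all terminal experiments and then proceeds in rounds. In each round it finds the least $j$ for which two survivors differ by more than $E_j$ at some experiment $e_0$ of level $j$. If there is none, it outputs any survivor, which is then accurate to $\varepsilon$.

Otherwise it queries $e_0$ and performs the following *descent* from $e_0$, once for each of the two survivors $M'$. If the current experiment $e$ is terminal, or its chosen source block is large, stop. If not, query all the experiments $(e,\mathbf a)$, and move to one where the report differs most from the prediction of $M'$. A round uses at most $2nk^m$ queries.

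*Every round makes progress.* Primes refer to $M'$, and $\Delta=t-t'$. One of the two survivors has $|\Delta(e_0)|>E_j/2$. We follow its descent. By Eq. (1),
$$\Delta(e)=u(\phi_e)+\sum_{\mathbf a}p'_{B,\mathbf z}(\mathbf a)\,\Delta(e,\mathbf a),\qquad u=\langle p_{B,\mathbf z}-p'_{B,\mathbf z},\,\cdot\,\rangle. \tag{2}$$
The functional $u$ has norm at most $2$ with respect to the supremum norm. We claim that at least one of the following occurs.

1. At some experiment $e$ from which the descent moves on, $|u(\phi_e)|\ge8\kappa\eta$.
2. The descent stops at an experiment $e$ with a large source block, and $|u(\phi_e)|\ge4\kappa E_{j-1}$.

Suppose neither does. By Eq. (2), each move lowers $|\Delta|$ by at most $8\kappa\eta+2\eta\le10\kappa\eta$, and there are fewer than $n$ moves. If the descent ends at a terminal experiment, then $|\Delta|\le2\eta$ there, so $|\Delta(e_0)|\le E_0/2$.

If it ends at a large block, the experiments $(e,\mathbf a)$ have level $j-1$. Minimality of $j$ gives $|\Delta(e,\mathbf a)|\le E_{j-1}$. Hence
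$$|\Delta(e_0)|\le E_0/2+(4\kappa+1)E_{j-1}\le E_j/2.$$
Both conclusions contradict the choice of $M'$, which proves the claim.

*Counting rounds.* Charge each round to one experiment $e$ supplied by the claim.

In case 1, $e$ and all $(e,\mathbf a)$ have been queried. By Eq. (2), every later survivor has $|u(\phi_e)|\le4\eta$. So Lemma A.1 applies to the charges within one class, with $\beta=4\eta$.

In case 2, every later survivor has $|u(\phi_e)|\le2\eta+E_{j-1}\le2E_{j-1}$. So the lemma applies to the charges within one class and one level, with $\beta=2E_{j-1}$.

By Lemma 3.1 there are at most $(h+1)S\kappa\log_2(1/\eta)$ rounds. Since $h+1\le n$, the total number of queries is at most $Q$.

For Gaussian noise, answer each query by averaging $\lfloor1+2\sigma^2\eta^{-2}\ln(6Q)\rfloor$ runs, and stop after at most $Q$ queries. Each average errs by more than $\eta$ with probability at most $1/(3Q)$. A union bound completes the proof. ∎

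### A.4 Proof of Lemma 3.2

Only the width needs an argument. All directed edges point forward along the spine or out of $B_0$. The only backward steps are from $b_{\ell,m}$ to $b_{\ell,1}$. A block is therefore a single variable, a pair $\{b_{\ell,1},b_{\ell,m}\}$, or a whole segment $B_\ell$. In the first two cases, taking $D=B$ gives an interface of size at most $s+3$ or $4$. For $B=B_h$ it gives at most $s+2$.

For $B=B_\ell$ with $\ell<h$, take $D=B_\ell\cup(R_{\ell+1}\cap A)$. Each $r_{\ell+1,i}$ has only one child, so $R_{\ell+1}\cap A$ is a final segment of $R_{\ell+1}$, possibly empty. Thus $\mathrm{in}(D)$ contains at most two spine predecessors and the first $s$ vertices of $B_{\ell+1}$. The only vertices of $D$ that can have children in $A\setminus D$ are $b_{\ell,m}$, $r_{\ell+1,m}$ and the first $s$ vertices of $B_\ell$. The total is at most $2s+4$. ∎

### A.5 Proof of Theorem 3.3

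Each spine variable other than $Y$ holds a *state*, obtained by updating the state of its predecessor. A state is either *off*, or a sign together with one of the modes *go*, *probe* and *done*. An off state stays off. Unused values in $[k]$ are read as a fixed used value.

*Step 1, locks.* A lock has a key $\theta\in\Sigma^m$, for a finite alphabet $\Sigma$, and a rule for drawing $s$ independent *fingerprints* of that key. It also has two procedures that read an input $x\in\Sigma^m$ one symbol at a time.

- The probe procedure sees only $x$ and the fingerprints. It may switch the state off. Let $\lambda_\theta(x)$ be the probability that it does not.
- The go procedure sees $x$ and $\theta$ and keeps a counter. It may flip the sign or switch the state off. Let $\mu_\theta(x)$ be the mean of the resulting factor in $\{-1,0,1\}$.

We require a number $0<\delta\le3/4$ and a relation "near" such that
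$$\lambda_\theta(\theta)+\delta\mu_\theta(\theta)=1,\qquad \lambda_\theta(x)+\delta\mu_\theta(x)=0\ \text{ unless $x$ is near $\theta$}. \tag{3}$$
Let $\nu$ bound the fraction of keys that any one $x$ is near. Step 5 gives two locks.

*Step 2, the models.* Put $\gamma_\ell=\frac14(4\delta/3)^{\ell-1}$ and choose keys $\boldsymbol\theta=(\theta_1,\dots,\theta_{h-1})$. The mechanisms are as follows.

- **Start.** The natural state of $Z$ is off. Each treatment $b_{0,i}$ naturally displays a fixed symbol and a fresh uniform sign.
- **Modes.** The vertex $b_{\ell,1}$ turns an incoming probe into done. For $\ell<h$, it turns an incoming go into probe with probability $\gamma_\ell$, keeps it as go with probability $3/4$, and otherwise switches it off.
- **Keys.** For $1\le\ell\le h-2$, the vertex $b_{\ell,i}$ displays the symbol $\theta_{\ell+1,i}$. For $1\le\ell<h$, each of the first $s$ vertices of $B_\ell$ displays a fingerprint of $\theta_\ell$. All other symbols and fingerprints, and those of any vertex whose state is off, are fixed constants.
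- **Reading.** For $\ell<h$, the segment $R_\ell$ applies the probe or go procedure, according to the mode, to the symbols displayed by $B_{\ell-1}$. The go procedure uses the key $\theta_\ell$ and passes its counter along the segment. Neither procedure is applied in mode done or in $R_h$.
- **Pads.** The confounder of $b_{\ell,1}\leftrightarrow b_{\ell,m}$ is a uniform sign $U_\ell$. Both endpoints multiply the sign of the state by it.
- **Shared signs.** For $1\le\ell<h$, each $b_{\ell,i}$ draws and displays a fresh uniform sign, and multiplies the sign of the state by it. For $0\le\ell<h$, the vertex $r_{\ell+1,i}$ multiplies by the sign that $b_{\ell,i}$ displays.
- **Outcome.** $Y$ equals the final sign in mode done, $\gamma_h$ times that sign in mode go, and zero otherwise.

Modes, counters, symbols and fingerprints never depend on signs. Without intervention every state is off, so the observational distribution does not depend on $\boldsymbol\theta$.

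Suppose the state (go, $+$) enters $b_{\ell,1}$, nothing on the spine from there on is fixed, and $B_{\ell-1}$ displays $x$ with positive signs. All later pads and shared signs cancel in pairs. We claim that the mean outcome $V_\ell(x)$ satisfies
$$V_h(x)=\gamma_h,\qquad V_\ell(x)=\gamma_\ell\big(\lambda_{\theta_\ell}(x)+\delta\mu_{\theta_\ell}(x)\big)\quad(\ell<h). \tag{4}$$
The first equation is immediate. For the second, a go state that leaves $R_\ell$ is worth $\gamma_{\ell+1}$ times its sign. This is clear if $\ell+1=h$. Otherwise it follows by induction from Eq. (3), because $B_\ell$ displays the correct next key. Therefore
$$V_\ell(x)=\gamma_\ell\lambda_{\theta_\ell}(x)+\tfrac34\gamma_{\ell+1}\mu_{\theta_\ell}(x),$$
and $\frac34\gamma_{\ell+1}=\delta\gamma_\ell$.

*Step 3, arbitrary experiments.* We show that each experiment $e$ has a reference value $t_0(e)$ and at most one *guess* $(\ell,x)$, both independent of $\boldsymbol\theta$, such that
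$$|t_{\boldsymbol\theta}(e)-t_0(e)|\le\gamma_h\quad\text{unless $e$ has a guess $(\ell,x)$ with $x$ near $\theta_\ell$}. \tag{5}$$

If $e$ fixes no spine vertex, then $t_{\boldsymbol\theta}(e)=0$. Otherwise let $z$ be the last spine vertex it fixes, and regard $B_0$ as preceding the spine. The mean is also zero in two further cases.

- $z=b_{\ell,i}$ with $i<m$. Then $U_\ell$ enters the final sign exactly once.
- Some unfixed $b_{\ell,i}$ precedes $z$, while $r_{\ell+1,i}$ follows $z$. Then the sign displayed by $b_{\ell,i}$ enters exactly once.

In these three cases put $t_0(e)=0$.

In all remaining cases, every symbol and displayed sign that reaches the part of the spine after $z$ from outside is fixed by $e$. So is every such fingerprint at a level $\ell<h$, because its vertex also has a child in $R_{\ell+1}$.

If $e$ gives $z$ the state off, or the mode done or probe, the outcome never depends on a key. An unfinished probe uses only values fixed by $e$, and the state is afterwards done or off. Let $t_0(e)$ be the common value of the $t_{\boldsymbol\theta}(e)$.

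If $e$ gives $z$ the mode go, put $t_0(e)=0$. Let $\ell$ be the first level for which $b_{\ell,1}$ follows $z$. If there is none, or if $\ell=h$, then $|t_{\boldsymbol\theta}(e)|\le\gamma_h$. Otherwise $e$ fixes all of $B_{\ell-1}$, with symbols $x$, and we take $(\ell,x)$ as its guess. The state reaches $b_{\ell,1}$ as go or off, so $t_{\boldsymbol\theta}(e)$ is a multiple of $V_\ell(x)$. By Eqs. (3) and (4), this is zero unless $x$ is near $\theta_\ell$. This proves Eq. (5).

*Step 4, the lower bound.* Among experiments that fix exactly $(Z,B_0)$, the one with state (go, $+$), symbols $\theta_1$ and positive signs has mean $1/4$. So that only go states compete, we let $b_{1,1}$ read every other state of $Z$ as off. This affects nothing above. Every experiment on $(Z,B_0)$ with a positive mean then has symbols near $\theta_1$.

Maximizing an estimate of accuracy $1/10$ over these experiments gives a value within $1/5$ of the best, hence a positive one. A learner that succeeds at either task in the theorem can therefore end with a guess $(1,x)$ in which $x$ is near $\theta_1$.

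Call a guess $(\ell,x)$ a *hit* if $x$ is near $\theta_\ell$. Define $\tilde t_{\boldsymbol\theta}$ to equal $t_0$ on experiments whose guess is a hit, and $t_{\boldsymbol\theta}$ elsewhere. The probability that the learner's at most $N+1$ guesses include a hit is the same under $t_{\boldsymbol\theta}$ and $\tilde t_{\boldsymbol\theta}$, since the two runs can be coupled until the first hit.

By Eq. (5) and the chain rule, the Kullback–Leibler divergence between the runs under $\tilde t_{\boldsymbol\theta}$ and $t_0$ is at most $N\gamma_h^2/(2\sigma^2)$. Under $t_0$ the guesses are independent of $\boldsymbol\theta$. Averaging over independent uniform keys and applying Pinsker's inequality gives
$$\frac23\le(N+1)\nu+\frac{\gamma_h\sqrt N}{2\sigma}.$$
Hence
$$N\ge\min\Big\{\frac1{3\nu}-1,\ \frac{4\sigma^2}{9\gamma_h^2}\Big\}. \tag{6}$$

*Step 5, two locks.* For part (a), take $\Sigma=\{0,1\}$ and let near mean equal. The probe switches the state off with probability $1/2$ at its first step. The go procedure flips the sign at the first mismatch, and uses one bit to remember that it has done so. Then $\lambda\equiv1/2$ and $\mu_\theta(x)=2\cdot\mathbf 1\{x=\theta\}-1$. Eq. (3) holds with $\delta=1/2$, and $\nu=2^{-m}$.

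A vertex of $B_\ell$ holds one of seven states, a bit and a sign, which makes 28 values. A vertex of $R_\ell$ needs nine. Since $\gamma_h=\frac14(2/3)^{h-1}$, we have $4/(9\gamma_h^2)\ge2^h$, and Eq. (6) gives (a).

For part (b), let $p$ be a large prime and let $\Sigma$ be the polynomials over $\mathbb F_p$ of degree less than $m$. Call $x$ near $\theta$ if they differ in fewer than $m/2$ coordinates. Then we may take $\nu=2^mp^{-m^2/2}$.

A fingerprint is a list $(\omega_i,\theta_i(\omega_i))_{i\le m}$ with independent uniform points $\omega_i\in\mathbb F_p$. At step $i$, the probe switches the state off unless $x_i$ agrees with the $i$th entry of all $s$ fingerprints. Thus
$$\lambda_\theta(x)=\prod_i\lambda_i,\qquad \lambda_i=\Pr_\omega[x_i(\omega)=\theta_i(\omega)]^s.$$
If $x_i\ne\theta_i$, then $\lambda_i\le\rho:=(m/p)^s$.

The go procedure counts mismatches up to $m/2$. At each of the first $m/2$ mismatches it keeps the state with probability $\lambda_i/\rho$, and at later mismatches with probability $\lambda_i$. At the end it flips the sign if the count has reached $m/2$, and otherwise switches the state off. With $\delta=\rho^{m/2}$ this gives
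$$\mu_\theta(x)=-\delta^{-1}\lambda_\theta(x)\,\mathbf 1\{x\text{ is not near }\theta\},$$
so Eq. (3) holds.

Every variable needs at most $14p^{3m}$ values. By Bertrand's postulate we can take $p=\Theta(k^{1/(3m)})$. Then $\nu=O(k^{-m/6})$ and $\gamma_h=O(k^{-s(h-1)/6})$, and Eq. (6) gives (b). ∎

### A.6 Proofs of Corollaries 3.1–3.3

*Corollary 3.1.* The claim about exact experiments is Theorem 3.1. For the noisy upper bound, apply Theorem 3.2 with $m=\lceil\sqrt n\rceil$, so that $h_m\le\sqrt n$. For the lower bound, apply Theorem 3.3(a) with $m=h=\lfloor\sqrt n/2\rfloor$. By Lemma 3.2, this ladder lies in $\mathfrak G(n,4)$ for large $n$.

*Corollary 3.2.* Apply Theorem 3.2 with $m=\lfloor\frac12\log_kN\rfloor$. Then $\eta\geq2^{-O(n/\log N)}$, and $2Q\le n^{O(1)}\sqrt N\le N$ when $C$ is large. The budget therefore suffices at noise level $\eta/\sqrt{2\ln(6N)}$, which is at least $2^{-O(n/\log N)}$.

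Conversely, apply Theorem 3.3(a) with $m=\lceil\log_2(3N+6)\rceil$ and $h=\lfloor n/(4m)\rfloor$. Since $2^m/3-1>N$, success requires $\sigma^2\le N2^{-h}$. This is $2^{-\Omega(n/\log N)}$ when $\log_2N\le\sqrt n/C$ and $C$ is large.

*Corollary 3.3.* Theorem 3.2 gives, for every $m$,
$$\alpha(\mathcal G)\le m+(2h_m+3)w.$$
The choices $m=\lceil\sqrt{nw}\rceil$ and $m=1$ give the two upper bounds.

For the lower bounds, let $s=\lfloor(w-4)/2\rfloor\ge w/7$. For $h\ge2$, the ladder $\mathcal L(2sh,h,s)$ has width at most $w$, exactly $h$ bidirected edges and at most $6sh^2$ variables. By Theorem 3.3(b), its exponent is at least $s(h-1)/3$. Take $h=\lfloor\sqrt{n/(6s)}\rfloor$ for the first claim and $h=c$ for the second.

If this choice gives $h<2$, it is enough to exhibit exponent $w$. Use the graph in which $Y$ has $w$ parents and there are no other edges. It has width $w$, and $t$ can be the indicator of any one of $k^w$ parent configurations, so $\Omega(k^w)$ experiments are needed. ∎

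### A.7 Additional result: recording all variables

**Proposition A.1.** *If experiments also record the values of all variables other than $Y$, then $O(Sk^wn^3\varepsilon^{-2}\log k)$ of them give accuracy $\varepsilon\leq 1$ at $\sigma=1$.*

*Proof.* Estimate every terminal value to within $\varepsilon/2$. For each of the at most $Sk^w$ pairs $(B,\mathbf z)$, let $p'_{B,\mathbf z}$ be the empirical law of $B$ in $O(n^3\varepsilon^{-2}\log k)$ runs of $\mathrm{do}(\mathrm{in}(B)=\mathbf z)$.

There are at most $(k+1)^n$ experiments. By Hoeffding's inequality, Gaussian tail bounds and a union bound, with probability at least $2/3$ all terminal estimates are accurate and
$$|\langle p_{B,\mathbf z}-p'_{B,\mathbf z},\phi_e\rangle|\le\frac{\varepsilon}{2n}$$
for every non-terminal $e$. Define $t'$ from these estimates by the recursion in Eq. (1). Applying Eq. (2) at most $n$ times gives $|t-t'|\le\varepsilon$. ∎
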